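# A Square-Root Threshold for Probabilistically Exact Convexification of Dense Quadratics with Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probabilistically exact convexification of quadratic optimization with indicators when the quadratic matrix is well conditioned but otherwise arbitrary. Suppose that the data come from a noiseless signal with $n$ independent coefficients, of which $k$ on average are nonzero and uniform on $[1,2]$. We show that there is a transition at $k\approx\sqrt n$. If $k\le n^{1/2-\varepsilon}$, a fixed level of the moment hierarchy is exact with high probability for every matrix with bounded spectrum, simultaneously over a fixed range of scalar penalties. If $k\ge n^{1/2+\varepsilon}$, there is a matrix within $n^{-\varepsilon/2}$ of the identity for which, at penalty one, every semidefinite convexification that is exact with constant probability has size $\exp(n^{\Omega(\varepsilon)})$. This lower bound is unconditional and covers both inner and outer convexifications. The positive result extends to other independent coefficients whose density is small at the scale of the penalty, and to subgaussian noise of level $\sigma$ when the penalty is at least a constant times $\sigma^2\log n$.

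## 1 Introduction

For a positive definite matrix $Q\in\mathbb R^{n\times n}$, consider
$$\min_{(t,x,z)\in\mathcal P}\ t+\alpha^\top x+\beta^\top z,\tag{1}$$
$$\mathcal P:=\{(t,x,z)\in\mathbb R_+\times\mathbb R^n\times\{0,1\}^n:\ t\ge x^\top Qx,\ \ x\circ(\mathbf 1-z)=0\}.$$

The application behind this paper is best subset selection. Given a design $X\in\mathbb R^{N\times n}$ and a response $X\theta+w$, one solves
$$\min_{x\circ(\mathbf 1-z)=0}\ \tfrac1N\|X\theta+w-Xx\|_2^2+\beta\,\mathbf 1^\top z.\tag{2}$$
This is (1) with $Q=X^\top X/N$ and $\alpha=-2(Q\theta+\xi)$, where $\xi=X^\top w/N$. The matrix $Q$ is usually dense.

Compact descriptions of $\operatorname{conv}(\mathcal P)$ are known for special matrices, such as tridiagonal and low-rank ones [2, 4]. The general description of [5] involves a polytope with exponentially many vertices. Fattahi and Gómez [1] proposed a weaker goal: a convex set, built before the data are seen, that returns the exact optimal value with high probability. They achieved polynomial size for banded matrices, using random runs of zeros that split the problem into short pieces. A dense matrix does not split in this way.

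We ask how much randomness can achieve when $Q$ has no structure at all. The answer depends on the density of coefficients near the selection threshold, and the critical density is $n^{-1/2}$. Proofs are collected in the appendix.

## 2 Probabilistically Exact Inner and Outer Convexification

Let $h_{\mathcal C}(\alpha,\beta)$ be the infimum of $t+\alpha^\top x+\beta^\top z$ over a set $\mathcal C$.

**Definition 1 (Probabilistic exactness).** A convex set $\mathcal C$ is *inner* if $\mathcal C=\operatorname{conv}(\mathcal X)$ for a closed set $\mathcal X\subseteq\mathcal P$, and *outer* if $\mathcal P\subseteq\mathcal C$. It is *$(\mu,\Gamma,\delta)$-probabilistically exact* if
$$\mathbb P_{\alpha\sim\mu}\big(h_{\mathcal C}(\alpha,\beta)=h_{\mathcal P}(\alpha,\beta)\ \text{ for all }\beta\in\Gamma\big)\ge1-\delta.$$
It has *size* at most $s$ if it is a projection of a set defined by linear equations and one linear matrix inequality of order $s$.

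The convexifications of [1] are inner. Outer sets are the usual convex relaxations, and they give a valid bound even when they are not exact. Linear and second-order cone formulations are special cases of this size model. The set $\mathcal C$ may depend on $Q,\mu,\Gamma$ and $\delta$ in any way.

Our positive result uses the moment hierarchy [6]. Regard $x_j$ and $z_S:=\prod_{i\in S}z_i$ as functions on $\{(x,z)\in\mathbb R^n\times\{0,1\}^n:x\circ(\mathbf 1-z)=0\}$. Let $\mathcal G_r$ be the span of all $z_S$ and $x_jz_S$ with $|S|\le r$.

**Definition 2 (Moment relaxation).** The set $\mathcal C_r$ consists of the points $(t,\mathsf Lx,\mathsf Lz)$, where $\mathsf L$ is a linear functional on the span of products of two elements of $\mathcal G_r$ such that
$$\mathsf L1=1,\qquad \mathsf L(g^2)\ge0\ \ \text{for all }g\in\mathcal G_r,\qquad t\ge\mathsf L(x^\top Qx).$$

This set is outer, has size $O((n+1)^{r+1})$, and does not depend on $\mu$ or $\Gamma$.

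## 3 Application to Dense Structures

Let $\theta$ have independent coordinates that are zero with probability $1-k/n$ and uniform on $[1,2]$ otherwise. Let $\mu_k$ be the law of $\alpha=-2Q\theta$.

**Theorem 1 (Square-root threshold).** *Fix $\varepsilon\in(0,\frac12)$, $\delta\in(0,1)$, $\kappa\ge1$ and $0<\beta_0\le\beta_1$. There is an integer $r=r(\kappa,\varepsilon)$ such that the following hold for all sufficiently large $n$.*

*(a) Let $k\le n^{1/2-\varepsilon}$. For every $Q$ with $\kappa^{-1}I\preceq Q\preceq\kappa I$, the set $\mathcal C_r$ is $(\mu_k,\Gamma,\delta)$-probabilistically exact for $\Gamma=\{\beta\mathbf 1:\beta_0\le\beta\le\beta_1\}$.*

*(b) Let $n^{1/2+\varepsilon}\le k\le n$. There is a matrix $Q$ with $\|Q-I\|\le n^{-\varepsilon/2}$ for which every inner or outer $(\mu_k,\{\mathbf 1\},\delta)$-probabilistically exact set has size at least $\exp(n^{\varepsilon/300})$.*

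Part (a) is a special case of Theorem 2 below, which allows noise and general signals.

**Comparison with existing results.** The guarantees in [1, 2, 3] use bandedness, low rank, or conditions on the graph of $Q$ or of its inverse. Part (a) uses only the spectrum. It does not contain the theorem of [1], which gives an inner set, allows a full box of penalties, and tolerates a constant fraction of borderline coordinates. Part (b) shows that, for dense matrices and the data law $\mu_k$, no polynomial-size analogue of that theorem exists above the threshold.

Semidefinite relaxations of (2) were developed in [9, 10]. The probabilistic exactness results of [7, 8] concern a ridge-regularized, cardinality-constrained variant with Gaussian designs and a lower bound on the signal strength. There the optimal support is the true one. Here the design is deterministic and may be strongly correlated, and the optimal support may omit many true coefficients.

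Part (b) relies on a rank inequality of Pelleriti and Pokutta [13], which builds on [14, 15]. Those papers bound formulations that must handle a prescribed family of hard objectives. Our formulations only have to succeed on a constant fraction of random objectives, and inner ones may also discard feasible points. Linear programming lower bounds for random constraint satisfaction problems appear in [16].

**Scope.** The level $r$ is polynomial in $\kappa$ and $1/\varepsilon$, and we have not optimized it. We do not know whether part (a) holds with an inner set. Part (b) uses a constructed matrix, noiseless data, and a penalty whose threshold sits at the lower end of $[1,2]$. It concerns convex formulations and does not rule out other algorithms.

### 3.1 Key Idea: Chain Reactions Among Borderline Coefficients

The following heuristic explains the exponent. Switching indicator $i$ changes the cost of switching indicator $j$ by about $|Q_{ij}|$. Coefficient $j$ is that close to a tie with probability about $(k/n)|Q_{ij}|$. A row of a matrix with bounded norm has $\ell_1$-norm $O(\sqrt n)$. Hence one switch triggers $O(k/\sqrt n)$ others on average.

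Below the threshold, these chain reactions die out. The indicators can then be fixed one after another, except for a core of bounded size, and this order yields a sum-of-squares certificate. Above the threshold, the borderline coefficients interact strongly enough to encode a random system of parity equations.

The decoupling of rare random signals is familiar from screening methods [12]. Our bound on near-ties is in the spirit of the isolation lemma of [11].

### 3.2 Exactness Below the Threshold

**Assumption 1 (Bounded spectrum and spread-out coefficients).** The data vector is $\alpha=-2(Q\theta+\xi)$, where:

1. $\kappa^{-1}I\preceq Q\preceq\kappa I$.
2. The $\theta_i$ are independent, and $\mathbb P(\theta_i\in\mathcal I)\le\phi\,|\mathcal I|\,\mathbb P(\theta_i=0)$ for every interval $\mathcal I\subseteq[-R,R]\setminus\{0\}$.
3. The noise $\xi$ is independent of $\theta$, and $\mathbb E\,e^{a^\top\xi}\le e^{\sigma^2\|a\|^2/2}$ for all $a$.

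Coefficients outside $[-R,R]$ are unrestricted in number and size. We write $\mu$ for the law of $\alpha$.

**Theorem 2 (Exactness without structure).** *For $\kappa\ge1$ and $\varepsilon\in(0,\frac12)$, there are $C=C(\kappa)$, $r=r(\kappa,\varepsilon)$ and $n_0=n_0(\kappa,\varepsilon)$ with the following property. Suppose that $n\ge n_0$, that Assumption 1 holds, and that $0<\beta_0\le\beta_1$ satisfy*
$$\beta_0\ge C\sigma^2\log n,\qquad R\ge C\sqrt{\beta_1},\qquad \phi\sqrt{\beta_1}\le n^{-1/2-\varepsilon}.$$
*Then $\mathcal C_r$ is $(\mu,\Gamma,\delta)$-probabilistically exact for*
$$\Gamma=\{\beta\mathbf 1:\beta_0\le\beta\le\beta_1\},\qquad \delta=Cn^{-\varepsilon}\log_2(2\beta_1/\beta_0).$$
*With the same probability, whenever the optimal support at a penalty in $\Gamma$ is unique, it is the $z$-part of every minimizer over $\mathcal C_r$.*

Theorem 1(a) follows with $\sigma=0$, $\phi=2k/n$, and $\varepsilon/2$ in place of $\varepsilon$.

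As a second example, consider (2) with standard Gaussian $w$ and a design satisfying the spectral bound, so that $N\ge n$ and $\sigma^2=\kappa/N$. Let the coefficients be independent, nonzero with probability $k/n\le\frac12$, and drawn from any fixed bounded density when nonzero. Take $\beta=C\kappa(\log n)/N$. Then Theorem 2 applies whenever $k\le n^{1-2\varepsilon}$, and for all $k\le n/2$ if $N\ge n^{1+3\varepsilon}$. Neither incoherence nor a minimum signal strength is required.

We now set up the proof. Split $[\beta_0,\beta_1]$ into dyadic ranges and treat each one separately. After rescaling the objective and the variables, we may assume
$$\lambda I\preceq Q\preceq I,\quad \beta\in[1,2],\quad \phi\le n^{-1/2-\varepsilon},\quad R\ge C,\quad \sigma^2\le\frac1{C\log n},$$
where $\lambda=\kappa^{-2}$. Put $C_0=1+2/\sqrt\lambda$, $L=C_0+2$, $b=n^{-\varepsilon/8}$ and $p=2C_0n^{-1/2-\varepsilon}$. Implicit constants in this subsection and its proofs depend only on $\kappa$.

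**Three kinds of coordinates.** Condition on $O_1=\{j:|\theta_j|>C_0\}$. Every other $\theta_i$ then has law $(1-p)\delta_0+p\nu_i$, where $\nu_i$ is supported on $[-C_0,C_0]$ and consists of an atom at zero and a density bounded by one. We may therefore place each $i\notin O_1$ in a set $T$ independently with probability $p$, draw $\theta_i\sim\nu_i$ for $i\in T$, and set $\theta_j=0$ on the remaining set $O_0$. Let $O=O_0\cup O_1$.

For $i\notin O_1$, let $\psi_i$ agree with the $i$th unit vector outside $O_1$ and satisfy $(Q\psi_i)_{O_1}=0$. Define
$$M_{ji}=\begin{cases}(\psi_i)_j,&j\in O_1,\\ (Q\psi_i)_j,&j\notin O_1.\end{cases}$$
The rows of $M$ outside $O_1$ form a Schur complement of $Q$, and the other rows have operator norm at most $1/\lambda$. Thus $\|M\|\le2/\lambda$. Let $\Psi=(\psi_i)_{i\in T}$ and $H=M_{TT}=\Psi^\top Q\Psi$, so that $\lambda I\preceq H\preceq I$. Let $E$ be the off-diagonal part of $H$.

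With $K=O_1\cup T$, define $\hat\theta$ by $\hat\theta_K=\theta_K+Q_{KK}^{-1}\xi_K$ and $\hat\theta_{O_0}=0$. Let $\zeta=\xi-Q(\hat\theta-\theta)$, which vanishes on $K$. Up to a constant, the objective is
$$f(x,z)=(x-\hat\theta)^\top Q(x-\hat\theta)-2\zeta^\top x+\beta\mathbf 1^\top z.$$

**Lemma 1 (Weak interactions).** *With probability $1-O(n^{-\varepsilon})$ over $(O_1,T,\xi)$:*

*(a) each row of $M$ has at most one entry in the columns $T$ with absolute value above $n^{-\varepsilon/4}$, and its other entries in these columns have absolute sum at most $b$;*

*(b) $\|E\|_F\le b$, and each row of $E$ has absolute sum at most $b$;*

*(c) $\|\hat\theta-\theta\|_\infty\le\lambda/16$ and $\|\zeta\|_\infty\le\lambda/16$.*

Fix such an outcome. Only $\theta_T$ remains random, and $\hat\theta-\theta$ is fixed.

**Margins and the core.** For $y\in\{0,1\}^T$, let $v(y)\in\mathbb R^T$ minimize $v^\top Hv$ subject to $v_i=-\hat\theta_i$ whenever $y_i=0$. The best value of $f$ on the support $O_1\cup\{i:y_i=1\}$ is
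$$F(y)=v(y)^\top Hv(y)+\beta(\mathbf 1^\top y+|O_1|).$$
Define
$$m_i(y)=\hat\theta_i-\frac{(Ev(y))_i}{H_{ii}},\qquad g_i(y)=H_{ii}m_i(y)^2-\beta,\qquad \Delta_i(y)=(2y_i-1)g_i(y).$$
Then $v_i(y)=y_im_i(y)-\hat\theta_i$. The *margin* $\Delta_i(y)$ is the cost of switching $y_i$ while adjusting only $v_i$. Hence all margins are nonnegative at a minimizer of $F$.

Write $|E|$ for the entrywise absolute value, and set
$$B=n^{-2}I+\sum_{l\ge1}(|E|/\lambda)^l,\qquad B(i,U)=\sum_{j\in U}B_{ij},\qquad A=4L^2.$$

**Definition 3 (Core).** Let $y^\star$ be the lexicographically first minimizer of $F$. Start with $U=T$. While some $i\in U$ has $\Delta_i(y^\star)>5A\,B(i,U)$, delete the smallest such $i$. The final set $U$ is the *core*. For a deleted index $i$, let $U_i$ be the set just before its deletion.

**Lemma 2 (Cores are small).** *With conditional probability at least $1-1/n$, the core has at most $r_0=\lceil32/\varepsilon\rceil$ elements, simultaneously for all $\beta\in[1,2]$.*

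**Lemma 3 (Small cores give certificates).** *There is $r=r(\kappa,\varepsilon)$ such that, if the core at $\beta$ has at most $r_0$ elements, then $\mathcal C_r$ is exact at $\beta\mathbf 1$. If the optimal support is also unique, it is the $z$-part of every minimizer over $\mathcal C_r$.*

Theorem 2 follows from Lemmas 1–3 and a union bound over the dyadic ranges.

### 3.3 A Lower Bound Above the Threshold

Notation in this subsection is independent of Section 3.2. Let
$$p=k/n,\qquad \ell=\lceil n^{\varepsilon/100}\rceil,\qquad m=\lceil\ell^{1.1}\rceil,\qquad D=6m/\ell,\qquad \Lambda=D/\log^2n.$$
The first ingredient is the standard expansion property of random parity systems.

**Lemma 4 (Independent triples).** *For large $\ell$, there are $m$ three-element subsets of $[\ell]$ such that every vertex $v$ lies in $\deg(v)\le D$ of them, and any $\lfloor\sqrt\ell\rfloor$ of their incidence vectors are linearly independent over $\mathbb F_2$.*

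**The matrix.** Choose disjoint blocks of indices in $[n]$. Each triple $e$ gets a block $H_e$ of size $n_H=\lfloor n/(2m)\rfloor$. Each vertex $v$ gets a block $V_v$ of size $\lfloor n_H/(2\Lambda)\rfloor$. Let $V=\bigcup_vV_v$ and $J=1/(pn_H)$. Then $2m\le Jk\le3m$.

Let $W$ be symmetric, with independent uniform signs $W_{ai}$ for $a\in V_v$, $i\in H_e$ and $v\in e$, and with zeros elsewhere. For $i\in V_v$, put $c_i=\deg(v)/4$ and $\Lambda_i=\Lambda$. For $i\notin V$, put $c_i=\Lambda_i=0$. With $d_i=p\,|\{j:W_{ij}\ne0\}|$, define
$$Q=I+JW+\operatorname{Diag}\big(J^2d_i+2J(c_i-\Lambda_i)\big).$$
The term $J^2d_i$ will cancel the effect of refitting the continuous variables. The term $2Jc_i$ will cancel the average response of the blocks $H_e$.

At penalty one, the objective is, up to a constant,
$$f_\theta(x,z)=(x-\theta)^\top Q(x-\theta)+\mathbf 1^\top z.$$
Let $S$ be the support of $\theta$. For $i\in S$, set $\eta_i=(\theta_i-1)/J$ and $h_i=\eta_i-\Lambda_i$. On average, each $H_e$ contains one value $\eta_i$ per unit length of $[0,1/J]$, and each $V_v$ contains about $1/(2\Lambda)$.

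**Random bits in the data.** Call a vertex $v$ *simple* if exactly one index $a_v\in V_v\cap S$ has $h_{a_v}<\Lambda$. In that case, set $y_v=1$ if $h_{a_v}<0$ and $y_v=0$ otherwise.

Call a triple $e$ *active* if its vertices are simple and some $i\in H_e\cap S$ satisfies
$$h_i\in[2.25,2.75),\qquad W_{a_vi}=-1\ \text{ for all }v\in e.$$
Let $i_e$ be the first such index, and write $h_{i_e}=2.25+u_e+b_e/4$ with $u_e\in[0,\frac14)$ and $b_e\in\{0,1\}$.

For the other vertices and triples, let $y_v$ and $b_e$ be independent dummy bits. Given all remaining information, including $|h_{a_v}|$ and $u_e$, the pair $(y,b)$ is uniform on $\{0,1\}^\ell\times\{0,1\}^m$. We write $y_e=\mathbf 1$ if $y_v=1$ for all $v\in e$.

**Lemma 5 (Typical optima).** *With probability $1-o(1)$ over $(W,\theta)$, we have $\|Q-I\|\le n^{-\varepsilon/2}$, at least $m/400$ triples are active, and every minimizer $(x,z)$ of $f_\theta$ has the following properties. Its support is $S\setminus Y$ for some $Y\subseteq S$, and:*

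*(a) $f_\theta(x,z)=|S|+J\cdot o(m)$;*

*(b) the vector $Q(\theta-x)$ equals $0$ on $S\setminus Y$ and $1+o(1)$ on $Y$;*

*(c) for all but $o(m)$ active triples, $i_e\in Y$ if and only if $y_e=\mathbf 1$.*

*The error terms are bounded by deterministic sequences.*

A multiset of binary strings is *$t$-wise uniform* if a random member is uniform on every set of at most $t$ coordinates. The next lemma lets us tolerate an arbitrary failure set.

**Lemma 6 (Uniform families near a dense set).** *Fix $\delta_0>0$, and let $q$ be large and $t\le3\sqrt q$. For every $\mathcal Y\subseteq\{0,1\}^q$ of density at least $\delta_0$, there is a $t$-wise uniform multiset whose members all lie within Hamming distance $q/\log q$ of $\mathcal Y$.*

Finally, we use two known results. The *psd rank* of a nonnegative matrix is the least order of positive semidefinite matrices $A_i,B_j$ whose products $\operatorname{tr}(A_iB_j)$ give its entries.

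**Fact 1 (Factorization; [17], see [13, Theorem 2.4]).** *If $\mathcal C$ has size $s$, then the matrix of values of any finitely many affine functions that are nonnegative on $\mathcal C$, at any finitely many points of $\mathcal C$, has psd rank at most $s+1$.*

**Fact 2 ([13, Main Theorem 1]).** *There are absolute constants $c_1,c_2>0$ with the following property. Let the rows of a matrix be labeled by strings $b\in\{0,1\}^m$ and its columns $y$ by strings $\psi(y)\in\{0,1\}^m$, both forming $2d$-wise uniform multisets, where $d\ge1$. Suppose that the entries are $F_y(b)\in[0,1]$, where each $F_y$ is a polynomial of degree at most $d$. Let $T_\rho$ average a function over independent bit flips of probability $(1-\rho)/2$. If $\mathbb E_y(T_{\rho^2}F_y)(\psi(y))\le-\gamma$ for some $\rho\in(0,1)$ and $\gamma>0$, then the psd rank $s$ satisfies*
$$c_2s^2\ge\gamma\exp\big(c_1d(1-\rho)^{3/2}\big).$$

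To prove Theorem 1(b), we vary $b$ to obtain objectives and vary $y$ to obtain optimal points. By Lemma 5(c), the point associated with $y$ would be unusually good if $b_e$ vanished whenever $y_e=\mathbf 1$. This happens when $b$ lists the complemented parities of $y$, and by Lemma 4 such a string looks uniform on few coordinates.

## Declaration of AI Use

This paper was written by an AI model. Its proofs have not been refereed or machine-checked.

## A Proofs

Throughout, $n$ is sufficiently large.

### A.1 Proof of Lemma 1

Given $O_1$, the matrix $M$ is fixed and $T$ is an independent sample of rate $p$.

(a) Each row of $M$ has Euclidean norm at most $2/\lambda$, so it has $O(n^{\varepsilon/2})$ entries above $n^{-\varepsilon/4}$ in absolute value. The probability that some row has two of them in $T$ is $O(n\cdot n^{\varepsilon}p^2)=O(n^{-\varepsilon})$.

The absolute sum of a row's remaining entries in $T$ has mean $O(p\sqrt n)=O(n^{-\varepsilon})$, and its terms are at most $n^{-\varepsilon/4}$. By the Chernoff bound, it exceeds $b$ with probability at most $\exp(1-n^{\varepsilon/8})$. A union bound over rows finishes this part.

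(b) We have $\mathbb E\|E\|_F^2\le p^2n=O(n^{-2\varepsilon})$, so Markov's inequality gives the first claim. The second follows from (a), because the exceptional entry in row $j\in T$ is $H_{jj}\ge\lambda$.

(c) Given $K$, each coordinate of $\hat\theta-\theta$ and of $\zeta$ has the form $a^\top\xi$ with $\|a\|\le2/\lambda$. The subgaussian tail bound gives failure probability at most $1/n$ if $C(\kappa)$ is large. ∎

### A.2 Proof of Lemma 2

Let $\tilde E=|E|/\lambda$. By Lemma 1(b), the row sums, the Frobenius norm and the trace of $B$ are at most some $\bar b=O(b)$. If $y_i=1$, then $|v_i(y)|\le(\tilde E|v(y)|)_i$. Hence $\|v(y)\|_\infty\le C_0+1$, and
$$|m_i(y)-\hat\theta_i|=o(1),\qquad |m_i(y)|\le L.\tag{3}$$

**Sensitivity.** Consider two triples $(\theta_T,y,\beta)$ and $(\theta_T',y',\beta')$ with $|\beta-\beta'|\le n^{-2}$. Suppose that $(\theta_j,y_j)=(\theta'_j,y'_j)$ for all $j$ outside a set $U'$. Then, entrywise,
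$$|v-v'|\le\tilde E|v-v'|+2L\mathbf 1_{U'}.$$
Iterating gives $\tilde E|v-v'|\le2L\sum_{l\ge1}\tilde E^l\mathbf 1_{U'}$. Together with (3), this yields
$$|g_i-g_i'|\le A\,B(i,U')\qquad\text{whenever }i\in U'\text{ and }\theta_i=\theta_i'.\tag{4}$$

**Persistence.** Suppose that $(\theta_T,\beta)$ has minimizer $y^\star$ and core $U$. Let $\theta'_T$ agree with $\theta_T$ outside $U$, and let $|\beta'-\beta|\le n^{-2}$. We claim that every minimizer $y'$ for $(\theta_T',\beta')$ agrees with $y^\star$ outside $U$.

Otherwise, let $i$ be the first deleted index with $y_i'\ne y_i^\star$. Apply (4) with $U'=U_i$. Since $|g_i|>5A\,B(i,U_i)$, the numbers $g_i$ and $g_i'$ have the same strict sign. Thus $y'$ has a negative margin at $i$, which is impossible.

**Probability of a given core.** Fix $U\subseteq T$, the values $\theta_{T\setminus U}$, and an interval $[\beta^\circ,\beta^\circ+n^{-2}]$. Consider all $\theta_U$ for which some $\beta$ in this interval has core $U$. By persistence, they all have the same $y^\star_{T\setminus U}$. So at most $2^{|U|}$ vectors $y^\star$ occur.

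For each of these vectors, $m_U(y^\star)$ is an affine function of $\theta_U$. By the same iteration as above, its linear part differs from the identity by at most $B_{UU}$ entrywise. Its determinant is therefore at least $2^{-|U|}$ in absolute value.

Since the deletion process stops at $U$, every $i\in U$ satisfies
$$|H_{ii}m_i(y^\star)^2-\beta^\circ|\le6A\,B(i,U)=o(1).$$
This confines $m_i$ to a set of length $O(B(i,U))$. By (3), it also forces $\theta_i\ne0$. The laws $\nu_i$ have density at most one away from zero. Hence the probability that $U$ is a core somewhere in the interval is at most $\prod_{i\in U}C_1B(i,U)$, where $C_1=C_1(\kappa)$.

**Summation over cores.** For $u\ge1$,
$$\sum_{|U|=u}\prod_{i\in U}B(i,U)\le\frac1{u!}\sum_{\pi:[u]\to[u]}\ \sum_{i_1,\dots,i_u\in T}\ \prod_{a=1}^uB_{i_ai_{\pi(a)}}.$$
Fix $\pi$. Repeatedly sum out a label $a$ that has no remaining preimage. Each such step contributes a factor of at most $\bar b$. Only cycles remain, and a cycle of length $l$ contributes $\operatorname{tr}B^l\le\bar b^{\,l}$. The right side is thus at most $(u^u/u!)\,\bar b^{\,u}\le(e\bar b)^u$.

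Covering $[1,2]$ by $n^2$ intervals bounds the failure probability by $n^2\sum_{u>r_0}(eC_1\bar b)^u$. This is at most $1/n$, because $b^{r_0}\le n^{-4}$. ∎

### A.3 Proof of Lemma 3

Fix $\beta$, with minimizer $y^\star$ and core $U$. For $a\in\{0,1\}^U$, let $y^a$ equal $a$ on $U$ and $y^\star$ elsewhere. By (4),
$$\Delta_i(y^a)>4A\,B(i,U_i)\quad(i\in T\setminus U),\qquad |g_i(y^a)|=o(1)\quad(i\in U).\tag{5}$$

**Corrected indicators.** Let $a_0=\lambda/(16L)$. For $i\in T$, let
$$N(i)=\{j\in O:|M_{ji}|>a_0\}.$$
These sets are disjoint by Lemma 1(a), and $|N(i)|\le4/(\lambda a_0)^2$. Define the following functions of $z$:
$$u_j=z_j\ \ (j\in O_0),\qquad u_j=1-z_j\ \ (j\in O_1),$$
$$y_i=1-(1-z_i)\prod_{j\in N(i)}(1-u_j),\qquad w_i=y_i-z_i\qquad(i\in T).$$
Thus $y_i$ treats coordinate $i$ as selected whenever a strongly correlated coordinate deviates from its expected state. We have $w_i\in\{0,1\}$ and $w_i\le\sum_{j\in N(i)}u_j$. Each $y_i$ depends on at most $D_0=1+\lceil4/(\lambda a_0)^2\rceil$ coordinates of $z$.

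Let $\chi_a$ be the indicator of $y_U=a$, and set $r=(r_0+3)D_0+1$. For fixed $a$, write $f_1\succeq f_2$ if $\chi_a(f_1-f_2)$ is a sum of squares of elements of $\mathcal G_r$. Every square below is the square of a product of three factors: $\chi_a$, a function of at most $2D_0+1$ coordinates of $z$, and an affine function of $(x,y)$. Such a product lies in $\mathcal G_r$.

In particular, a nonnegative function of at most $2D_0+1$ coordinates is $\succeq0$. Moreover, an affine function of $y$ that is nonnegative on $\{0,1\}^T$ is a nonnegative combination of $1$, $y_i$ and $1-y_i$. Consequently,
$$u_j\pi_1\pi_2\succeq0\quad\text{for }j\in O\text{ and any two such affine functions }\pi_1,\pi_2.\tag{6}$$

**An identity.** Fix $a$ and work on $\{\chi_a=1\}$. Abbreviate $m_i=m_i(y^a)$ and $\Delta_i=\Delta_i(y^a)$. For $i\in T$, let $u_i$ be the indicator of $y_i\ne y_i^a$, which vanishes for $i\in U$. Define
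$$q_i=(1-2y_i^a)m_iu_i,\qquad v=v(y^a)+q,\qquad e=x-\hat\theta-\Psi v.$$
Then $v_i=y_im_i-\hat\theta_i$ and $e_i=x_i-y_im_i$ for $i\in T$. Also $e_j=x_j$ for $j\in O_0$.

We have $(Hv(y^a))_i=-(1-y_i^a)H_{ii}m_i$. Expanding the quadratic therefore gives
$$v^\top Hv+\beta(\mathbf 1^\top y+|O_1|)=F(y^a)+\sum_{i\in T}\Delta_iu_i+q^\top Eq.$$
If $y_i=0$, then $e_i=0$. If $y_i=1$, then $(Hv)_i=(Eq)_i$. Hence $e_T^\top Hv=e_T^\top Eq$. With $\rho_j=(Mv)_j-\zeta_j$, where $M$ is restricted to the columns $T$, we obtain
$$\begin{aligned}f-F(y^a)={}&\sum_{i\in T}\Delta_iu_i+q^\top Eq+2e_T^\top Eq+e^\top Qe-\beta\sum_{i\in T}w_i\\&+\sum_{j\in O_0}(2e_j\rho_j+\beta u_j)-\beta\sum_{j\in O_1}u_j.\end{aligned}\tag{7}$$
Since $e^\top Qe\succeq\lambda\|e\|^2$, we can distribute $\lambda\|e\|^2$ among the other terms.

**Interactions within $T$.** Complete the square in $e_T$. Then bound each product $u_iu_j$ by the factor whose index was deleted first. Using (5), we get
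$$\begin{aligned}q^\top Eq+2e_T^\top Eq+\tfrac\lambda2\|e_T\|^2&\succeq q^\top\big(E-\tfrac2\lambda E^2\big)q\ \succeq\ -2L^2\sum_{i,j\in T}B_{ij}u_iu_j\\&\succeq-A\sum_{i\in T\setminus U}B(i,U_i)u_i\ \succeq\ -\tfrac14\sum_{i\in T}\Delta_iu_i.\end{aligned}\tag{8}$$

**Corrected coordinates.** For $i\in T$, we claim that
$$\tfrac\lambda2e_i^2+\tfrac12\Delta_iu_i\succeq\tfrac\lambda4w_i.\tag{9}$$
The identity $e_i^2=(1-w_i)e_i^2+w_im_i^2$ proves this if $m_i^2\ge\frac12$. Otherwise $g_i(y^a)\le-\frac12$. Then (5) gives $i\notin U$, $y_i^a=0$ and $\Delta_i\ge\frac12$. In this case $u_i=y_i\ge w_i$, and (9) follows again.

**Coordinates in $O$.** Fix $j\in O$. If $u_j=1$ and $j\in N(i)$, then $y_i=1$. Let $\pi_j$ be the affine function of $y$ obtained from $(Mv)_j=\sum_iM_{ji}(y_im_i-\hat\theta_i)$ by setting this $y_i$ to one, if such an $i$ exists. Then $u_j(Mv)_j=u_j\pi_j$.

We have $|\pi_j|\le\lambda/8$ on the whole cube. Indeed, the exceptional entry of Lemma 1(a) contributes $o(1)$ by (3) if it exceeds $a_0$, and at most $a_0L=\lambda/16$ otherwise. The other entries contribute at most $bL$.

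For $j\in O_0$, we have $e_j=u_je_j$ and $|\pi_j-\zeta_j|\le\lambda/4$. Completing the square and applying (6) to $\lambda/4\pm(\pi_j-\zeta_j)$ gives
$$\lambda e_j^2+2e_j\rho_j\succeq-\tfrac1\lambda u_j(\pi_j-\zeta_j)^2\succeq-\tfrac\lambda{16}u_j.\tag{10}$$

For $j\in O_1$, the function $\hat\theta_j+\pi_j$ has constant sign on the cube and absolute value at least $C_0-1$. Since $x_j=0$ when $u_j=1$, (6) gives
$$\lambda e_j^2\succeq\lambda u_j(\hat\theta_j+\pi_j)^2\succeq\lambda(C_0-1)^2u_j=4u_j\succeq2\beta u_j.\tag{11}$$

**Conclusion.** Substitute (8)–(11) into (7). The sets $N(i)$ are disjoint, so $\sum_{j\in O}u_j\succeq\sum_{i\in T}w_i$. Therefore
$$f-F(y^a)\succeq\tfrac14\sum_{i\in T}\Delta_iu_i+\tfrac{3\lambda}{16}\sum_{j\in O}u_j\succeq0.\tag{12}$$
Since $\sum_a\chi_a=1$ and $F(y^a)\ge F(y^\star)$, the function $f-F(y^\star)$ is a sum of squares from $\mathcal G_r$. Thus $\mathsf Lf\ge F(y^\star)$ for every functional in Definition 2. The value $F(y^\star)$ is attained in $\mathcal P$, which proves exactness.

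Finally, suppose that the optimal support $z^\star$ is unique and that $\mathsf Lf=F(y^\star)$. Let $a^\star=y^\star_U$. By (12), $\mathsf L\chi_a=0$ for $a\ne a^\star$, and $\mathsf L(\chi_{a^\star}u_i)=0$ for all $i\in[n]$. Put $N(i)=\emptyset$ for $i\in O$. The indicator of $z_i\ne z_i^\star$ is at most
$$1-\chi_{a^\star}+\chi_{a^\star}\Big(u_i+\sum_{j\in N(i)}u_j\Big).$$
This inequality involves at most $r$ coordinates, so $\mathsf L$ respects it. Hence $\mathsf Lz=z^\star$. ∎

### A.4 Proof of Lemma 4

Choose the triples independently and uniformly. The degree bound holds with probability $1-o(1)$ by the Chernoff bound. If $j$ incidence vectors sum to zero, their triples cover at most $3j/2$ vertices. The probability that this occurs for some $j\le\sqrt\ell$ is at most
$$\sum_{j\le\sqrt\ell}\binom mj\binom\ell{\lfloor3j/2\rfloor}\Big(\frac{3j}{2\ell}\Big)^{3j}\le\sum_{j\le\sqrt\ell}\Big(\frac{Cm\sqrt j}{\ell^{3/2}}\Big)^j=o(1),$$
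where $C$ is an absolute constant. ∎

### A.5 Proof of Lemma 5

Here $C$ denotes absolute constants. Note that $m\le n^{\varepsilon/80}$ and $J\le3mn^{-1/2-\varepsilon}$. In particular, $m^{12}\sqrt J\to0$.

For $Z\subseteq V$, let $n_e(Z)=|Z\cap\bigcup_{v\in e}V_v|$, and define
$$X_i(Z)=-\sum_{a\in Z}W_{ai},\qquad R_e(Z)=\sum_{i\in H_e\cap S}\big(X_i(Z)-h_i\big)_+,\qquad R(Z)=\sum_eR_e(Z).$$
Call $Z$ *thin* if it has at most $s_0=\log^7n$ elements in each block.

**Step 1: typical events.** Each of the following holds with probability $1-o(1)$.

*(E1)* $\|W\|\le C\sqrt n$, and $\|W_{B,B'}\|\le C\sqrt{(|B|+|B'|)\log n}$ for all index sets $B,B'$.

This follows from Hoeffding's inequality and a union bound over nets and index sets. It implies $\|Q-I\|=O(mn^{-\varepsilon})\le n^{-\varepsilon/2}$.

*(E2)* $|S|\le2k$. For all $i,j$, the sum $\sum_{l\in S}W_{il}W_{jl}$ is within $C\sqrt{k\log n}$ of $d_i$ if $i=j$, and of zero otherwise.

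This follows from the Chernoff and Hoeffding bounds.

*(E3)* Any $s\ge2m$ indices of $S$ have $\sum\eta_i\ge s^2/(120m)$. Any $s\ge2\log^2n$ indices of $S$ within one block $V_v$ have $\sum\eta_i\ge s^2\Lambda/40$.

Indeed, suppose that the expected number of values $\eta_i\le u$ is at most $\omega u$ for all $u$. Then the $j$th smallest value is below $j/(10\omega)$ with probability at most $(e/10)^j$. Apply this with $\omega=3m$ for all $j\ge m$, and with $\omega=1/\Lambda$ for all $j\ge\log^2n$.

*(E4)* The set $Z^-=\{a\in V\cap S:h_a<0\}$ is thin and has at most $\ell$ elements. At most $2\ell/\log n$ indices $a\in V\cap S$ have $|h_a|<\Lambda/\log n$. At least $m/400$ triples are active.

The first claims follow from the Chernoff bound. A triple is active with probability tending to $e^{-3}(1-e^{-1/16})>1/400$. This event is independent of the corresponding events for all triples disjoint from it, and at most $3D=o(m)$ triples meet it. Chebyshev's inequality gives the last claim.

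*(E5)* $R_e(Z)\le5n_e(Z)^{3/2}\log n$ for all $e$ and $Z$.

To see this, fix $Z$ with $n_e(Z)=s\ge1$, and let $X$ be a sum of $s$ uniform signs. The indices of $H_e$ contribute independently, and $pn_HJ=1$. Therefore
$$\log\mathbb E\,e^{R_e(Z)/\sqrt s}\le\mathbb E\int_0^\infty\big(e^{(X-h)_+/\sqrt s}-1\big)\,dh\le\sqrt s\;\mathbb E\,e^{X/\sqrt s}\le2\sqrt s.\tag{13}$$
The claimed bound thus fails with probability at most $n^{-3s}$. For each $e$, there are at most $n^s$ relevant sets.

*(E6)* $\big|R(Z)-\sum_{a\in Z}c_a\big|\le m/\log^5n$ for every thin $Z$.

By the symmetry of $X$, we have $\mathbb ER_e(Z)=\frac12\mathbb EX_+^2=n_e(Z)/4$. Hence $\mathbb ER(Z)=\sum_{a\in Z}c_a$. The variables $R_e(Z)$ are independent, and by (13) they have subexponential norm $O(s_0)$. Bernstein's inequality bounds the failure probability by $2\exp(-m/(Cs_0^2\log^{10}n))$. There are at most $(n+1)^{\ell s_0}$ thin sets, and $m\ge\ell^{1.1}$, so a union bound applies.

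Assume (E1)–(E6) from now on.

**Step 2: optimal supports are close to $S$.** Consider a support $B$, and put $Y=S\setminus B$ and $A=B\setminus S$. Minimizing over $x$ gives the value
$$|B|+\theta_Y^\top\Sigma\,\theta_Y,\qquad \Sigma=Q_{YY}-J^2W_{YB}Q_{BB}^{-1}W_{BY}.$$
By (E1), this value is at least
$$|S|+|A|+2J\sum_{i\in Y}\eta_i-CJ\big(\Lambda|Y|+|Y|^{3/2}\log n\big)-CJ^2(k+|A|)|Y|\log n.$$
The choice $x=\theta$ has value $|S|$. Using $|Y|\le2k$ and $Jk\le3m$, we find that an optimal support satisfies
$$\frac{|A|}{2J}+2\sum_{i\in Y}\eta_i\le C\big(|Y|^{3/2}+m|Y|\big)\log n.$$
By (E3), $|Y|\le Cm^2\log^2n$. It follows that $A=\emptyset$ and
$$|Y|\le m^3,\qquad \sum_{i\in Y}\eta_i\le m^5.\tag{14}$$

**Step 3: reduction to a binary quadratic.** Let $B=S\setminus Y$, where $Y$ satisfies (14). By (E1), $\|Q_{BB}-I\|=O(\sqrt{mJ\log n})$. By (E2), the matrix $J^2W_{YB}W_{BY}$ equals $\operatorname{Diag}(J^2d_i)$ up to entrywise error $O(J\sqrt{mJ\log n})$, and its norm is $O(mJ)$. Consequently,
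$$\Sigma=I+JW_{YY}+2J\operatorname{Diag}(c_i-\Lambda_i)$$
up to entrywise error $O(Jm\sqrt{mJ\log n})$.

Since $\theta_i=1+J\eta_i$, the value of this support is $|S|+2J(G(Y)+o(1))$, where
$$G(Y)=\sum_{i\in Y}(h_i+c_i)+\tfrac12\mathbf 1^\top W_{YY}\mathbf 1.$$
At the minimizing $x$, the vector $Q(\theta-x)$ vanishes on $B$ and equals $\Sigma\theta_Y=\mathbf 1+o(1)$ on $Y$. This proves (b).

Any $Y\subseteq S$ with $G(Y)\le0$ also satisfies (14), by (E1) and (E3) as in Step 2. This includes the minimizers of $G$. Hence every optimal $Y$ minimizes $G$ to within $o(1)$.

**Step 4: structure of the optimum.** Fix an optimal $Y$, and let $Z=Y\cap V$. Minimizing $G$ over the indices outside $V$ leaves
$$G_V(Z)=\sum_{a\in Z}(h_a+c_a)-R(Z).$$
Thus $Z$ minimizes $G_V$ to within $o(1)$.

Suppose that $Z$ is not thin, and that its largest intersection with a block $V_v$ has size $s>s_0$. Remove these $s$ indices. By (E3), this saves at least $s^2\Lambda/40-s\Lambda$. By (E5), it reduces $R$ by at most $5D(3s)^{3/2}\log n$. Since $D=\Lambda\log^2n$ and $s>\log^7n$, the net improvement exceeds one, a contradiction. So $Z$ is thin.

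By (E4) and (E6), $G_V(Z)\ge-\ell\Lambda-m/\log^5n=-o(m)$. The optimal value is also at most $|S|$, which proves (a).

Comparing $Z$ with $Z^-$ through (E6) gives
$$\sum_{a\in Z\triangle Z^-}|h_a|\le2m/\log^5n+1.$$
Together with (E4), this implies $|Z\triangle Z^-|=O(\ell/\log n)$. Hence only $O(D\ell/\log n)=o(m)$ triples involve a block that meets $Z\triangle Z^-$.

For every other active triple, $X_{i_e}(Z)=\sum_{v\in e}y_v$. This integer differs from $h_{i_e}$ by at least $\frac14$. Since $Y$ minimizes $G$ to within $o(1)$, we have $i_e\in Y$ exactly when $X_{i_e}(Z)>h_{i_e}$, that is, when $y_e=\mathbf 1$. This proves (c). ∎

### A.6 Proof of Lemma 6

There is a $t$-wise uniform multiset of at most $(2q)^t$ strings. To obtain it, take all polynomials of degree less than $t$ over a binary field of size between $q$ and $2q$, and record one bit of their values at $q$ distinct points.

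By McDiarmid's inequality, the distance from a uniform string to $\mathcal Y$ has mean $O_{\delta_0}(\sqrt q)$. It exceeds $q/\log q$ with probability at most $\exp(-q/\log^2q)$. A uniformly random translate of the multiset therefore has the required property with positive probability. ∎

### A.7 Proof of Theorem 1(b)

Fix $W$ such that the conclusions of Lemma 5 hold with probability $1-o(1)$ over $\theta$. This fixes $Q$. Let $\mathcal C$ be an inner or outer set of size $s$ that is exact at $\beta=\mathbf 1$ with probability at least $1-\delta=:4\delta_0$.

Call $\theta$ *good* if $\mathcal C$ is exact for it and the conclusions of Lemma 5 hold. For good $\theta$, the set $\mathcal C$ contains an optimal point of (1). This is immediate for outer sets. For inner sets, it holds because the objective attains its infimum on the closed set $\mathcal X$.

**Choosing rows and columns.** Condition on everything except $(y,b)$, in such a way that $\theta(y,b)$ is good for at least a fraction $2\delta_0$ of all pairs. The set $S$ and the active triples are now fixed. Choose $y^\circ$ such that
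$$\mathcal B=\{b:\theta(y^\circ,b)\text{ is good}\}$$
has density at least $\delta_0$. Choose $b^\circ$ such that
$$\mathcal Y=\{y:\theta(y,b^\circ)\text{ is good}\}$$
has density at least $\delta_0$, and such that
$$\Big|\sum_{e\text{ active},\ y_e=\mathbf 1}\big(b_e^\circ-\tfrac12\big)\Big|\le\frac m{\log n}\qquad\text{for all }y\in\{0,1\}^\ell.\tag{15}$$
This is possible because the first requirement holds for at least a fraction $\delta_0$ of all $b^\circ$, while Hoeffding's inequality shows that (15) fails for a fraction at most $2^{\ell+1}e^{-2m/\log^2n}=o(1)$.

Let $d=\lfloor\sqrt\ell/2\rfloor$. By Lemma 6, there are a $2d$-wise uniform multiset of *rows* $b$ within distance $m/\log m$ of $\mathcal B$, and a $6d$-wise uniform multiset of *columns* $y$ within distance $\ell/\log\ell$ of $\mathcal Y$.

For each column $y$, choose a nearest $y'\in\mathcal Y$. Let $(t^y,x^y,z^y)\in\mathcal C$ be an optimal point for $\theta'=\theta(y',b^\circ)$.

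**The slack.** Write $\theta=\theta(y^\circ,b)$ and $\theta^\circ=\theta(y^\circ,b^\circ)$. For every $b\in\{0,1\}^m$, define
$$\Phi_b(t,x,z)=\frac{t-2\theta^\top Qx+\mathbf 1^\top z+\theta^\top Q\theta-(\theta-\theta^\circ)^\top Q(\theta-\theta^\circ)-|S|}{2J},$$
and put $F_y(b)=\Phi_b(t^y,x^y,z^y)$.

The function $F_y$ is affine in $b$. The coefficient of $b_e$ is $\frac14(Q(\theta^\circ-x^y))_{i_e}$ if $e$ is active, and zero otherwise. By Lemma 5(b) and $\|\theta^\circ-\theta'\|=o(1)$, each coefficient is at most one in absolute value.

To evaluate $F_y$, expand
$$f_\theta(x^y,z^y)=f_{\theta'}(x^y,z^y)+2(\theta-\theta')^\top Q(\theta'-x^y)+(\theta-\theta')^\top Q(\theta-\theta').$$
The vector $\theta-\theta'$ equals $\frac J4(b_e-b_e^\circ)$ at each index $i_e$. Its other nonzero entries lie at the indices $a_v$ and have total absolute value at most $2J\Lambda\ell=J\cdot o(m)$. The terms quadratic in $\theta-\theta'$ or $\theta-\theta^\circ$ are $o(J)$. Replacing $y'$ by $y$ affects only $o(m)$ triples. Lemma 5(a)–(c) and (15) therefore give
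$$F_y(b)=\frac14\sum_{e\text{ active},\ y_e=\mathbf 1}\big(b_e-\tfrac12\big)+o(m),\tag{16}$$
uniformly over all columns $y$ and all $b\in\{0,1\}^m$.

**A small factorization.** By exactness and Lemma 5(a), there is a sequence $\omega=o(m)$ with $\omega\ge m/\log m$ such that $\Phi_{b'}+\omega\ge0$ on $\mathcal C$ for all $b'\in\mathcal B$. By Fact 1, the matrix with entries $F_y(b')+\omega$ has psd rank at most $s+1$.

For a row $b$, let $b'\in\mathcal B$ be a nearest string, and let $\Omega$ be the set of coordinates where they differ. Write $\phi_{ey}$ for the coefficient of $b_e$ in $F_y$. Then
$$F_y(b)+2\omega=\big(F_y(b')+\omega\big)+\sum_{e\in\Omega}\big(1+(b_e-b_e')\phi_{ey}\big)+\big(\omega-|\Omega|\big).$$
The last two terms form a nonnegative combination, with weights depending only on the row, of the $2m+1$ nonnegative column functions $1$ and $1\pm\phi_{ey}$. Hence the matrix with entries
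$$\tilde F_y(b)=\frac{F_y(b)+2\omega}m$$
is nonnegative and has psd rank at most $s+2m+2$. By (16), its entries are at most one.

**The rank is large.** Label column $y$ by the string
$$\psi(y)_e=1+\sum_{v\in e}y_v\pmod2.$$
Any $2d$ of these bits depend on at most $6d$ coordinates of $y$, and the corresponding parities are linearly independent by Lemma 4. So the strings $\psi(y)$ are $2d$-wise uniform.

If $y_e=\mathbf 1$, then $\psi(y)_e=0$. This occurs for one eighth of the columns. Take $\rho^2=\frac12$, so that $T_{\rho^2}$ halves each term $b_e-\frac12$. Since at least $m/400$ triples are active, (16) gives
$$\mathbb E_y\big(T_{\rho^2}\tilde F_y\big)(\psi(y))\le-\frac14\cdot\frac12\cdot\frac12\cdot\frac18\cdot\frac1{400}+o(1)\le-10^{-5}.$$
Fact 2 yields $(s+2m+2)^2\ge\exp(\Omega(\sqrt\ell))$. Since $\sqrt\ell\ge n^{\varepsilon/200}$, we conclude that $s\ge\exp(n^{\varepsilon/300})$ for all sufficiently large $n$. ∎
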